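# Causal Robust Estimation against Sparse Integrity Attacks with a Dwell Time

Claude

*Autonomous unpublished manuscript*

## Abstract

An arbitrary signal in $\mathbb R^l$ is observed by $m$ identical sensors in unit white Gaussian noise. An omniscient attacker controls $p<m/2$ sensors and may change this set at most once every $N$ steps. We prove that, over any horizon $T\ge N$, the minimax mean square error per step of a causal estimator is

$$\frac{l}{m-2p}+\frac1N\Big(\frac pm\Big)^2\log\frac{em}{m-2p}$$

up to universal constant factors. Noncausal estimators cannot improve this order. Our estimator averages a selected subset of the sensors. It needs $N$, but neither $p$ nor the switching times, and it does not run in polynomial time. For a fixed compromised set, the result shows that online robust estimation of an isotropic Gaussian mean has the same minimax rate as offline estimation, for every number of sensors. We also derive state estimation bounds for linear Gaussian plants.

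## 1. Introduction

Redundant sensors protect an estimator when some of them report false data. Most analyses assume either that the compromised sensors never change or that they can change at every step. Capturing a sensor takes time [1], so a real attacker lies between these extremes. An estimator should be able to exploit this by remembering which sensors have behaved suspiciously. However, it must issue each estimate before seeing the later evidence.

Han, Mo and Xie [2] studied identical Gaussian sensors with a fixed compromised set. They fused local estimates by a convex rule and proved bounded damage for $2p<m$. A tuning parameter in their rule trades the damage against the chance of recovering the Kalman estimate. Here we ask how accurately any causal rule can fuse such sensors, and how the answer depends on the attacker's dwell time $N$.

*Related Work*: Mishra et al. [3] obtain optimal Kalman-type guarantees over long windows, for a fixed compromised set and a causal attacker. In statistics, the offline squared error for a Gaussian mean in dimension $d$ is of order $d/m+(p/m)^2$ away from the breakdown point [4]. Peng and Neykov [5] recently determined the offline rate for all $p<m/2$, and Hammami [6] extended it to general covariances.

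The closest work is that of Kane, Diakonikolas, Xiao and Liu [7], who introduced online robust mean estimation with a fixed compromised set. Their efficient estimator loses a factor $\log T$ in Euclidean error relative to offline filtering. For product distributions they also obtain errors independent of $T$, by an inefficient method that groups sensors by their histories and needs exponentially many sensors in $T$.

We use several established ideas. These are filtering that discards more bad points than good ones [8], bounds on subset sums [9], dyadic decomposition of an online filter [7], chaining, and Lepski's comparison of accuracy levels [10]. The lower bound adapts the symmetrization of [5] and the coupling argument of [6].

The main contribution is the causal upper bound for white Gaussian noise. It loses no logarithm in the horizon or in $m/p$, requires no minimum number of sensors, and allows unknown switching times. Two steps make this possible. We decompose the filter by the number of surviving sensors, which removes the horizon from the bound. We then chain over clipping levels, restarting the tests at each level on their own schedule, which removes the factor $\log(m/p)$.

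Section 2 gives the model and the estimator. Section 3 proves a deterministic robustness bound, and Section 4 derives the matching performance bounds. Section 5 concludes.

*Notations*: $\|\cdot\|$ is the Euclidean norm, and $\Phi$ is the standard normal distribution function. The symbols $\lesssim$ and $\asymp$ hide universal constants, and $K,c$ denote positive universal constants that may change between occurrences. For a trajectory $v$ and a time interval $\Lambda$, $v_\Lambda$ equals $v$ on $\Lambda$ and zero elsewhere. Similarly, $v^{<\rho}$ keeps the times $k<\rho$.

## 2. Problem Setup

### 2.1 System Model

Sensor $i\in\{1,\dots,m\}$ measures

$$y_i(k)=s(k)+e_i(k),\qquad k=1,\dots,T,$$

where $s(k)\in\mathbb R^l$ is arbitrary and the $e_i(k)\sim\mathcal N(0,\mathrm I_l)$ are independent.

This covers the plant of [2], in which $x(k+1)=Ax(k)+w(k)$ with $w(k)\sim\mathcal N(0,Q)$. Each sensor there measures $Cx(k)$ in independent noise of covariance $R\succ0$. Multiplying the measurements by $R^{-1/2}$ gives our model with $s(k)=R^{-1/2}Cx(k)$.

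### 2.2 Attack Model

**Definition 1 ($(p,N)$-attack).** The estimator receives $z_i(k)$, where $z_i(k)=y_i(k)$ for $i\notin I(k)$ and $|I(k)|\le p$. Successive changes of $I(k)$ are at least $N$ steps apart.

The sets, switching times and false values may depend on the whole signal and on all noises, including future ones.

An estimator is *causal* if $\hat s(k)$ depends only on data received up to time $k$. The minimax error is

$$\mathcal R=\inf_{\hat s\text{ causal}}\ \sup_{s,\ (p,N)\text{-attacks}}\ \frac1T\sum_{k=1}^T\mathbb E\|\hat s(k)-s(k)\|^2 .$$

Throughout, $2p<m$, $T\ge N$, and

$$\gamma=m-2p,\qquad b=(p/m)^2\log(em/\gamma),\qquad d=lN .$$

### 2.3 A Robust Estimator

The estimator treats each block of $N$ steps separately. We describe it on $\{1,\dots,N\}$, where trajectories lie in $\mathbb R^d$ and the compromised set changes at most once.

Fix an accuracy *level* $\delta>0$. For each interval $\Lambda$, fix two sets of vectors supported on $\Lambda$:

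- A symmetric $1/2$-net $\mathcal X_\Lambda$ of the unit sphere, of size at most $2\cdot5^d$. Thus $\|v_\Lambda\|\le2\max_{X\in\mathcal X_\Lambda}\langle X,v\rangle$. We write $\mathcal X$ for the net of the whole block.
- A maximal $\delta$-separated set, whose elements are the *centres on $\Lambda$*. Such a centre $\mu$ is *close to $s$* if $\|\mu-s_\Lambda\|\le5\delta$. At most $11^d$ centres on $\Lambda$ are close to a given $s$.

For $0<q\le m$ put

$$B(q,\Lambda)=2q\sqrt{\log(em/q)}+\delta q+\delta\sqrt{qm}\,(|\Lambda|/N)^{1/4},$$

and set $B(0,\Lambda)=0$. We write $B(q)$ when $\Lambda$ is the whole block. Note that $B(q,\Lambda)/\sqrt q$ is nondecreasing in $q$.

Call the level *fine* if $\delta\le\delta_0$, where $\delta_0\le1/16$ is a universal constant fixed in the proof of Theorem 1. At a fine level, the *ranks* are $1,2,4,\dots,r$, where $r$ is the largest power of two not exceeding $\delta^{-1/4}$. Put

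$$L_u=Lu^{1/4},\qquad \pi_u=50u\exp\big(-(L_u-1)^2/2\big),$$

where $L\ge2$ is a universal constant so large that

$$(L_u+5)\pi_u\le10^{-3}u^{-12}\quad\text{for all }u\ge1.\tag{1}$$

Fine levels use two further objects.

*Cuts.* A cut of rank $v$ consists of $X\in\mathcal X$, an interval $\Lambda$, a centre $\mu$ on an interval containing $\Lambda$, and a time stamp in $\{1,\dots,N\}$. It *rejects* a trajectory $y$ if

$$|\langle X_\Lambda,y-\mu\rangle|>L_v\|X_\Lambda\|.$$

Given a family of cuts, $\tau(y)$ is the earliest stamp of a cut rejecting $y$, or $\infty$ if there is none. The family is *admissible for $s$* if it has at most $21v$ cuts of each rank $v$ and all its centres are close to $s$.

*Tests.* A test of rank $u<r$ consists of a family of cuts, a vector $X\in\mathcal X$, an interval $\Lambda$ partitioned into intervals $\Lambda_1,\dots,\Lambda_\nu$, and a centre $\mu$. The centre lies on an interval containing $\Lambda$ and the intervals of all the cuts. For a trajectory $y$ stopped at time $\rho$, let

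$$S_\Lambda=\langle X_\Lambda,(y-\mu)^{<\rho}\rangle ,$$

and let $[S_\Lambda]_u$ be $S_\Lambda$ clipped at $\pm L_u\|X_\Lambda\|$. The test function is

$$f(y,\rho)=\frac{\sum_{j=1}^\nu[S_{\Lambda_j}]_{2u}-[S_\Lambda]_u}{2L_{2u}\sqrt\nu\,\|X_\Lambda\|},\tag{2}$$

with $f=0$ if $X_\Lambda=0$. By Cauchy–Schwarz, $|f|\le1$. Moreover, $f=0$ unless one of the sums is actually clipped.

Let $\bar f$ be the mean of $f(y,\tau(y))$ for $y\sim\mathcal N(\mu,\mathrm I)$. The test is *admissible for $s$* if its family of cuts is admissible, $\mu$ is close to $s$, and $\nu\le24u$.

**Definition 2 (Regularity).** A signal $s$ and trajectories $y_i=s+e_i$ on the block are *$\delta$-regular* if

- (R1) $\|\sum_{i\in J}(e_i)_\Lambda\|\le B(|J|,\Lambda)$ for all sensor sets $J$ and intervals $\Lambda$.

At a fine level we also require, for all admissible families and tests,

- (R2) at most $m/4$ indices have $\tau(y_i)<\infty$;
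- (R3) $\|\sum_i e_i^{<\tau(y_i)}\|\le6\delta m$;
- (R4) $|\sum_i f(y_i,\tau(y_i))-m\bar f|\le\delta m/(2u)$, where $u$ is the rank of the test.

**Definition 3 (Explanation).** A triple $(s,y,I)$ is a *$\delta$-explanation* of $z$ on an interval $\Lambda_0$ if:

1. $(s,y)$ is $\delta$-regular, and $z_i=y_i$ on $\Lambda_0$ for $i\notin I$;
2. $|I|<m/2$, and $|I|\le\delta m$ if the level is fine;
3. for every interval $\Lambda\subseteq\Lambda_0$ and $X\in\mathcal X_\Lambda$, more than $m/2$ indices satisfy $\langle X,z_i-s\rangle\le\delta$.

The existence of an explanation depends only on the data in $\Lambda_0$. An explanation remains valid on every subinterval.

*A run.* A run of level $\delta$ starts at a time $\alpha$ with no cuts, screening times $\sigma_i=\infty$, and breakpoint sets $\mathcal T_u=\{\alpha\}$ for all ranks. At every stage let $\rho_i=\min\{\sigma_i,\tau(z_i)\}$. At time $k\ge\alpha$, the run *fails* if $z$ has no $\delta$-explanation on $[\alpha,k]$. Otherwise it performs four steps.

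1. **Centre.** Choose a centre $\mu$ on $[\alpha,k]$ within distance $\delta$, on that interval, of the signal of some explanation.

2. **Screen.** Look for an interval $\Lambda\subseteq[\alpha,k]$ and a set $J$ of sensors with $\sigma_i=\infty$ such that
$$\Big\|\sum_{i\in J}(z_i-\mu)_\Lambda\Big\|>36B(|J|,\Lambda).$$
Take such a pair with $|J|$ smallest, and set $\sigma_i=k$ for $i\in J$. Repeat until there is no such pair.

3. **Test** (fine levels only). For each $u<r$ and $X\in\mathcal X$, form the test with the current cuts, the centre $\mu$, and $\Lambda=[\max\mathcal T_u,k]$. Partition $\Lambda$ into the intervals starting at points of $\mathcal T_{2u}$. The test *fires* if
$$\Big|\sum_i f(z_i,\rho_i)-m\bar f\Big|>\delta m/u .$$
If one fires, add a cut of rank $u$ on $\Lambda$ and a cut of rank $2u$ on each $\Lambda_j$, all with this $X$, centre $\mu$ and stamp $k$. Add $k$ to $\mathcal T_v$ for every $v\ge u$. Repeat until no test fires.

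4. **Average.** Output the mean of $z_i(k)$ over the *active* sensors, those with $\rho_i>k$.

Section 3 shows that these steps terminate and leave some sensors active.

*The estimator.* The levels are $2^j\delta_{\min}$ for $j\ge0$, where $\delta_{\min}^2=K_0d/m$ and $K_0$ comes from Lemma 5. Each level starts a run at time 1. If that run fails at time $k$, the level starts a second run at time $k$. If the second run fails, the level *dies*. The estimate $\hat s(k)$ is the output of the lowest living level.

Some level is always alive, since $(0,z,\emptyset)$ is an explanation for large $\delta$. All choices follow fixed orderings of countable sets. The data admitting an explanation form an analytic set, so the estimator is universally measurable.

## 3. Robust Analysis

This section is deterministic. We show that a run stays close to every explanation of its data, beginning with a comparison of two explanations.

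**Lemma 1.** If $s,s'$ are the signals of a $\delta$-explanation and a $\delta'$-explanation on $\Lambda$, then $\|(s-s')_\Lambda\|\le2(\delta+\delta')$.

*Proof.* Let $X\in\mathcal X_\Lambda$. Two strict majorities intersect, so some $i$ satisfies both $\langle X,z_i-s\rangle\le\delta$ and $\langle-X,z_i-s'\rangle\le\delta'$. Add the inequalities and maximize over $X$. ∎

Next we pass from sums over a common interval to sums in which each sensor stops at its own time.

**Lemma 2.** Let $v_1,\dots,v_q$ be trajectories with stopping times $\rho_i$, where $q\le m$. Suppose that $\|\sum_{i\in J}(v_i)_\Lambda\|\le B(|J|,\Lambda)$ whenever $\max\Lambda<\min_{i\in J}\rho_i$. Then

$$\Big\|\sum_{i=1}^q v_i^{<\rho_i}\Big\|\lesssim B(q).$$

*Proof.* Order the indices by decreasing $\rho_i$. Those surviving at time $k$ form a set $\{1,\dots,n(k)\}$ with $n(k)$ nonincreasing. The binary expansion of $n(k)$ splits this set into groups, at most one of each dyadic size $h\le q$. The group $\{2jh+1,\dots,(2j+1)h\}$ occurs exactly when

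$$(2j+1)h\le n(k)<(2j+2)h.$$

These times form an interval $\Lambda_j$. For fixed $h$ the intervals are disjoint and at most $q/h$ are nonempty, so $\sum_j\sqrt{|\Lambda_j|/N}\le\sqrt{q/h}$.

Since $\log(em/h)\le2\sqrt{q/h}\,\log(em/q)$, we have

$$B(h,\Lambda)^2\lesssim B(q)^2\Big[(h/q)^{3/2}+(h/q)\sqrt{|\Lambda|/N}\Big].$$

The contributions of the groups of size $h$ have disjoint time supports. Their total therefore has squared norm at most

$$\sum_{j:\Lambda_j\neq\emptyset}B(h,\Lambda_j)^2\lesssim B(q)^2\sqrt{h/q}.$$

Taking square roots and summing over dyadic $h\le q$ proves the claim. ∎

Until the end of the proof of Theorem 1, consider a run started at $\alpha$ and any $\delta$-explanation $(s,y,I)$ on $\Lambda_0=[\alpha,\beta]$. By Lemma 1, every centre chosen during $\Lambda_0$ is close to $s$. Let $W$ consist of $I$ and all sensors screened by time $\beta$.

**Lemma 3.** We have $|W|\le\frac32|I|$. For every sensor set $J$, all times $\rho_i\le\sigma_i$ and arbitrary times $\rho_i'$,

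$$\Big\|\sum_{i\in J}(z_i-s)_{\Lambda_0}^{<\rho_i}\Big\|\le K_1B(|J|),\qquad \Big\|\sum_{i\in J}e_i^{<\rho_i'}\Big\|\le K_1B(|J|),\tag{3}$$

where $K_1$ is universal and does not depend on $\delta_0$.

*Proof.* Suppose $J$ is screened using $\Lambda$, and a fraction $\lambda>0$ of $J$ lies outside $I$. By (R1) and the closeness of $\mu$, the sum over $J\setminus I$ has norm at most $6B(|J|,\Lambda)$. By minimality, the sum over $J\cap I$ has norm at most

$$36B(|J\cap I|,\Lambda)\le36\sqrt{1-\lambda}\,B(|J|,\Lambda).$$

Hence $36<6+36\sqrt{1-\lambda}$, which gives $\lambda<1/3$. Thus at most $|I|/2$ sensors outside $I$ are ever screened.

Now let $\Lambda\subseteq\Lambda_0$ and $\max\Lambda<\min_{i\in J}\sigma_i$. The set $J$ passed the screen at time $\max\Lambda$, so $\|\sum_{i\in J}(z_i-s)_\Lambda\|\le41B(|J|,\Lambda)$. Lemma 2 gives the first bound in (3). The second follows from (R1) and Lemma 2. ∎

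At a fine level, call the stopped trajectories $(z_i,\rho_i)$ and $(y_i,\tau(y_i))$ with $i\in W$ *exceptional*. There are at most $3\delta m$ of them. For a function $g$ of a stopped trajectory, put

$$\Delta(g)=\sum_{i\in W}\big[g(z_i,\rho_i)-g(y_i,\tau(y_i))\big].$$

For $i\notin W$ the two stopped trajectories agree on $\Lambda_0$. By (R4), the signed statistic of an admissible test in Step 3 is therefore within $\delta m/(2u)$ of $\Delta(f)$.

**Lemma 4.** At a fine level, at most $6u$ tests of rank $u$ fire during $\Lambda_0$, and $|\mathcal T_u|\le12u$. All families and tests that occur are admissible for $s$.

*Proof.* We first show that the bounds on the firings imply the other claims. They give $|\mathcal T_u|\le1+6(2u-1)\le12u$, so a test of rank $u$ has $\nu\le24u$.

Firings of rank $v$ create at most $6v$ cuts of rank $v$. A firing of rank $v/2$ creates one such cut, plus one for each point of $\mathcal T_v$ in $(\max\mathcal T_{v/2},k]$. These half-open intervals are disjoint for different firings. The total is at most $6v+3v+12v=21v$.

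We now argue by induction over the firings. If the bounds hold so far, the next test to fire is admissible. Writing $u$ for its rank, we get $|\Delta(f)|>\delta m/(2u)$. Since $|f|\le1$, more than $\delta m/(2u)$ exceptional trajectories have $f\ne0$. Charge the firing to them.

After the new cuts are added, each charged trajectory has stopping time at most $k$. Indeed, if it had not already stopped, its sums in (2) were full sums. One of them was clipped, so the corresponding cut rejects it.

Every later test of rank $u$ has $\min\Lambda\ge k$ and hence vanishes on that trajectory. Thus each exceptional trajectory is charged at most once per rank. The number of firings of rank $u$ is at most $3\delta m\cdot2u/(\delta m)=6u$, completing the induction. ∎

**Theorem 1 (Accuracy of a run).** The output $\tilde s$ of the run satisfies $\|(\tilde s-s)_{\Lambda_0}\|\lesssim\delta$.

*Proof.* Use the cuts and stopping times at the end of time $\beta$. Actions taken after time $k$ do not change which sensors were active at $k$. Put

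$$V=\sum_i(z_i-s)^{<\rho_i}_{\Lambda_0}.$$

At least $m/4$ sensors are always active. This follows from Lemma 3, together with (R2) at a fine level. It therefore suffices to prove $\|V\|\lesssim\delta m$.

If $\delta>\delta_0$, then (3) gives $\|V\|\le K_1B(m)=2K_1(1+\delta)m\lesssim\delta m$.

Suppose the level is fine, and fix $X\in\mathcal X$. Define $S_\Lambda$ as before, but centred at $s$. By (R3),

$$\langle X,V\rangle\le6\delta m+\Delta(S_{\Lambda_0}).$$

Let $\mathcal P_u$ be the partition of $\Lambda_0$ into intervals starting at the points of $\mathcal T_u$. Put $\Psi_u=\sum_{\Lambda\in\mathcal P_u}[S_\Lambda]_u$. Then

$$S_{\Lambda_0}=\Psi_1+\sum_{u<r}(\Psi_{2u}-\Psi_u)+(S_{\Lambda_0}-\Psi_r).$$

We bound $\Delta$ on each part.

(i) Since $|\mathcal P_1|\le12$, we have $|\Psi_1|\le L\sqrt{12}$. Hence $|\Delta(\Psi_1)|\lesssim\delta m$.

(ii) Let $\Lambda\in\mathcal P_u$ contain $\nu_\Lambda$ intervals of $\mathcal P_{2u}$. The test with this partition and this $X$ did not fire at the end of time $\max\Lambda$. Consequently $|\Delta(f)|\le3\delta m/(2u)$, and later actions leave the sums in this test unchanged.

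Replacing its centre by $s$ changes $f$ by at most $5\delta$. This changes $\Delta(f)$ by at most $15\delta^2m\le15\delta m/u$. Undoing the normalization in (2) and using Cauchy–Schwarz gives

$$|\Delta(\Psi_{2u}-\Psi_u)|\lesssim\frac{\delta m}{u}L_{2u}\sum_{\Lambda\in\mathcal P_u}\sqrt{\nu_\Lambda}\,\|X_\Lambda\|\le\frac{\delta m}{u}L_{2u}\sqrt{24u}\lesssim\delta m\,u^{-1/4}.$$

These bounds sum to $O(\delta m)$ over the ranks.

(iii) Fix $\Lambda\in\mathcal P_r$ with $X_\Lambda\ne0$. Suppose $q\ge1$ of the exceptional received trajectories have $S_\Lambda>L_r\|X_\Lambda\|$. By (3), their total excess over this threshold is at most

$$\|X_\Lambda\|\big(K_1B(q)-L_rq\big).$$

For $q\ge\delta^2m$ we have $B(q)\le2q\big(\sqrt{\log(e/\delta^2)}+1\big)$, whereas $L_r\ge\delta^{-1/16}$. Choose $\delta_0$ so small that the displayed bound is then negative. It follows that $q<\delta^2m$, and the total excess is at most

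$$K_1\|X_\Lambda\|B(\delta^2m)\lesssim\delta^{3/2}m\|X_\Lambda\|.$$

The same argument applies to negative excesses and to the trajectories $y_i$. Summing over $\mathcal P_r$ gives

$$|\Delta(S_{\Lambda_0}-\Psi_r)|\lesssim\delta^{3/2}m\sqrt{12r}\lesssim\delta m .$$

Maximizing over $X\in\mathcal X$ completes the proof. ∎

**Remark 1.** The cuts may discard far more than $p$ honest sensors. This causes little bias because the cuts are few and nearly symmetric about $s$. It is what permits constant clipping thresholds at low ranks, in place of thresholds of order $\sqrt{\log(m/p)}$.

We now combine the runs. From here on, $(s,y)$ denotes the true signal and the clean measurements.

**Theorem 2 (Robustness).** Let $\delta_*$ be a level. Suppose the block splits into at most two intervals, on each of which $(s,y,I)$ is a $\delta_*$-explanation for some $I$. Then $\|\hat s-s\|\lesssim\delta_*$ on the block.

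*Proof.* The first run of level $\delta_*$ cannot fail within the first interval. A second run therefore starts within the second interval and cannot fail. Thus the estimator only uses levels at most $\delta_*$.

Let levels $\delta\le\delta'$ both be alive through time $k$. Their runs divide $[1,k]$ into at most three intervals. Theorem 1 and Lemma 1, applied on these intervals, show that their outputs differ by $O(\delta')$ in norm on $[1,k]$. Likewise, a level at most $\delta_*$ that survives the block has output within $O(\delta_*)$ of $s$.

Let $\delta_{(1)}<\dots<\delta_{(h)}$ be the levels used. Let $\tilde s_j$ be the output of level $\delta_{(j)}$, and let $k_j$ be the last time it is used. Then

$$\hat s-s=\sum_{j<h}(\tilde s_j-\tilde s_{j+1})_{[1,k_j]}+(\tilde s_h-s).$$

Since the levels grow geometrically, $\|\hat s-s\|\lesssim\sum_j\delta_{(j)}+\delta_*\lesssim\delta_*$. ∎

## 4. Performance Analysis

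We now determine the levels at which Gaussian data are regular. Call a clean block *$\delta$-good* if it is $\delta$-regular and, for every $\Lambda$ and $X\in\mathcal X_\Lambda$, fewer than $\gamma/2$ indices have $\langle X,e_i\rangle>\delta$.

If the block is $\delta$-good and $\delta\ge p/m$, the truth is a $\delta$-explanation on every interval where $I(k)$ is constant. The majority condition holds because $m-p-\gamma/2=m/2$.

**Lemma 5.** There is a universal $K_0\ge1$ with the following property. If $t\ge1$ and $\delta^2\ge K_0t(b+d/\gamma)$, then for every $s$ the block is $\delta$-good with probability at least $1-e^{-t\sqrt N}$.

*Proof.* We exclude four events, each of probability at most $\frac14e^{-t\sqrt N}$ when $K_0$ is large.

(i) *Subset sums.* For $|J|=q$, Gaussian concentration gives

$$\Big\|\sum_{i\in J}(e_i)_\Lambda\Big\|\le\sqrt q\big(\sqrt{l|\Lambda|}+\sqrt{2x}\big)$$

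except with probability $e^{-x}$. Take $x=2q\log(em/q)+2\log N+t\sqrt N+2$, and apply a union bound over $J$ and $\Lambda$. Since

$$\delta^2m\sqrt{|\Lambda|/N}\ge K_0\max\{l|\Lambda|,\,t\sqrt N\},$$

this proves (R1).

(ii) *Majorities.* Fix $X$ and put $h=\lceil\gamma/2\rceil$. If $\delta^2\ge4\log(2em/\gamma)$, the probability that at least $h$ projections exceed $\delta$ is at most

$$(em/h)^he^{-h\delta^2/2}\le e^{-\gamma\delta^2/8}.$$

For large $K_0$, this case includes all $p\ge m/4$. In the remaining case $p<m/4$ and $\delta^2<10$. Then $\Phi(\delta)-\frac12\ge c\delta\ge2p/m$, and Hoeffding's inequality gives the bound $e^{-cm\delta^2}$. A union bound over at most $2N^25^d$ directions suffices.

(iii) *The full sum.* Gaussian concentration gives $\|\sum_ie_i\|\le\delta m$ with the required probability.

(iv) *Cuts and tests.* Suppose the level is fine. For a unit vector $X$ and standard Gaussian noise $e$, put $M=\max_\rho|\langle X,e^{<\rho}\rangle|$. The exponential maximal inequality gives

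$$\Pr(M>x)\le2e^{-x^2/2}.\tag{4}$$

Since $5\delta\le1$, the cuts of rank $v$ in an admissible family reject $y=s+e$ with probability at most $\pi_v$. Applying (4) on its $\nu+1\le25u$ intervals shows that an admissible test of rank $u$ vanishes, for all stopping times, outside an event of probability $\pi_u$.

Let $\tau_v$ be the stopping time defined by the cuts of rank at most $v$, with $\tau_{1/2}=\infty$. Let $\mathcal G_v$ contain the following functions of $y$, over all admissible choices:

- $\mathbf 1\{\tau_v<\infty\}-\mathbf 1\{\tau_{v/2}<\infty\}$;
- $\langle X,e^{<\tau_v}-e^{<\tau_{v/2}}\rangle$ for $X\in\mathcal X$;
- $f(y,\tau_v)$ for tests of rank $v$;
- $f(y,\tau_v)-f(y,\tau_{v/2})$ for tests of lower rank.

Each function involves at most $42v$ cuts. A cut of given rank has at most $e^{Kd}$ descriptions. So do the remaining ingredients of a test of given rank, because there are at most $2^N$ partitions. Hence $|\mathcal G_v|\le e^{Kvd}$.

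Each $g\in\mathcal G_v$ vanishes outside an event of probability $\pi_v$ and is bounded by $2+2M$ for some $M$ as in (4). Cauchy–Schwarz gives $\mathbb E|g|^j\le j!\,K^j\sqrt{\pi_v}$ for $j\ge2$. Apply Bernstein's inequality with exponent a large multiple of $vtd$, and take a union bound. With the required probability, for all $v$ and $g\in\mathcal G_v$,

$$\Big|\sum_ig(y_i)-m\mathbb Eg\Big|\le K\big(v^{-5/2}\sqrt{mtd}+vtd\big)\le\frac{\delta m}{8v^2}.\tag{5}$$

Here we used (1), $td\le\delta^2m/K_0$ and $\delta v^3\le1$.

It remains to deduce (R2)–(R4). Summing (5) over the ranks bounds the number of rejected trajectories by $m\sum_v\pi_v+\delta m/4\le m/4$. This is (R2).

For a test of rank $u$, summing (5) over $v\ge u$ bounds its deviation from its true mean by $\delta m/(4u)$. On the coordinates that the test uses, the $\chi^2$ divergence between the Gaussian laws centred at $\mu$ and $s$ is at most $e^{25\delta^2}-1\le36\delta^2$. Therefore

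$$|\mathbb Ef-\bar f|\le6\delta\sqrt{\pi_u}\le\delta/(4u),$$

which gives (R4).

For (R3), let $\tau^\circ$ be the stopping time obtained by centring every cut exactly at $s$. It is an even function of $e$, so $\mathbb E\langle X,e^{<\tau^\circ}\rangle=0$.

Consider a cut of rank $v$ with a nonzero direction, and let $\xi$ be the standardized projection of $e$ on that direction. The cut and its recentred version disagree only if $\big||\xi|-L_v\big|\le5\delta$. This event has probability at most $20\delta e^{-(L_v-1)^2/2}$.

Replacing $\xi$ by an independent copy $\xi'$ changes $M$ by at most $|\xi|+|\xi'|$ and produces noise independent of $\xi$. By (4), $\mathbb E[M\mid\xi]\le L_v+5$ on the event just described. Changing a stopping time changes the stopped sum by at most $2M$. Thus, by (1),

$$\big|\mathbb E\langle X,e^{<\tau}\rangle\big|\le\sum_v21v\cdot20\delta e^{-(L_v-1)^2/2}\cdot2(L_v+5)\le\delta .$$

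Together with (iii) and (5), this gives $\langle X,\sum_ie_i^{<\tau(y_i)}\rangle\le3\delta m$ for every $X\in\mathcal X$. This proves (R3). ∎

### 4.1 Without attacks

With identical sensors, the Kalman filter uses the measurements only through their average. Our estimator usually returns this average when no attacker is present.

**Proposition 1.** Without attacks, with probability at least $1-e^{-\sqrt N}$, we have $\hat s(k)=\frac1m\sum_iy_i(k)$ throughout a given block.

*Proof.* Apply Lemma 5 with $p=0$ and $t=1$. With the stated probability, $(s,y,\emptyset)$ is a $\delta_{\min}$-explanation of the block. Lemma 3 gives $W=\emptyset$, so no sensor is screened. By (R4), no test fires. ∎

### 4.2 Under attacks

**Theorem 3 (Upper bound).** For every $p<m/2$, every signal, every $(p,N)$-attack and every $T\ge N$, the causal estimator of Section 2.3 satisfies

$$\frac1T\sum_{k=1}^T\mathbb E\|\hat s(k)-s(k)\|^2\lesssim\frac l\gamma+\frac bN .$$

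*Proof.* Put $D=b+d/\gamma$. For a given block, let $\delta_*$ be the lowest level such that $\delta_*^2\ge K_0D$ and the block is good at all levels $\delta\ge\delta_*$. This level does not depend on the attack. Lemma 5 gives, for $t\ge1$,

$$\Pr(\delta_*^2>4K_0tD)\le\sum_{j\ge0}e^{-4^jt}\le2e^{-t}.$$

Hence $\mathbb E\delta_*^2\lesssim D$. Since $\delta_*\ge p/m$, Theorem 2 bounds the expected squared error on the block by $O(D)$.

By causality, the same bound holds for an incomplete last block. There are at most $2T/N$ blocks, and $D/N=l/\gamma+b/N$. ∎

The next result shows that neither future data nor a sufficiently diffuse Gaussian model of the signal improves this order.

**Theorem 4 (Lower bound).** Suppose $(s(1),\dots,s(T))$ is Gaussian, independent of the sensor noise, with covariance at least $a^2\mathrm I$ for some $a>0$. For every estimator, causal or not, some $(p,N)$-attack gives

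$$\frac1T\sum_{k=1}^T\mathbb E\|\hat s(k)-s(k)\|^2\gtrsim l\min\{a^2,1/\gamma\}+\frac{\min\{a^2,b\}}N .$$

*Proof.* Write the signal as a $\mathcal N(0,a^2\mathrm I)$ vector plus an independent Gaussian vector. Revealing the second vector can only help the estimator, so assume $s\sim\mathcal N(0,a^2\mathrm I)$.

We use the following observation twice. Suppose the joint law of $(z,S,S')$, restricted to an event $E$, is unchanged by exchanging $S$ and $S'$. Then the parallelogram identity shows that any estimate of $S$ from $z$ has mean square error at least $\frac14\mathbb E[\|S-S'\|^2\mathbf 1_E]$.

(i) Split the sensors into a set $U$ of size $\gamma$ and two sets of size $p$. The attacker draws a conditionally independent copy $s'$ of $s$ given the measurements in $U$. It picks one of the two other sets by a fair coin, and makes those sensors report $s'$ plus fresh noise.

Exchanging $s$ with $s'$ and reversing the coin preserves the joint law with the data. The total error is therefore at least

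$$\frac14\mathbb E\|s-s'\|^2=\frac{lT}{2(\gamma+a^{-2})}.$$

(ii) Assume $p\ge1$, and put $\theta=\min\{a,\Phi^{-1}(\frac12+\frac pm)\}$. Standard Gaussian tail bounds give $\theta^2\asymp\min\{a^2,b\}$.

In each block, let $S$ be the first coordinate of the signal at the first step. Partition the real line into cells of length $2\theta$, and draw a conditionally independent copy $S'$ of $S$ given its cell. On cells meeting $[-a,a]$, the density varies by a bounded factor. Thus $\mathbb E(S-S')^2\gtrsim\theta^2$.

Given $(S,S')$, the laws $\mathcal N(S,1)$ and $\mathcal N(S',1)$ have total variation distance at most $2p/m$. Couple each clean reading maximally with a reading of mean $S'$, independently across sensors and symmetrically in the two means. The distribution $\mathrm{Bin}(m,2p/m)$ has median $2p$. Hence the number $h$ of mismatches is at most $2p$ with conditional probability at least $1/2$.

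On this event, report the reading associated with the larger mean at the first $\lceil h/2\rceil$ mismatches, and the other reading at the remaining ones. This changes at most $p$ readings and is symmetric in $S,S'$. Keep that compromised set for the rest of the block, without altering further data. If $h>2p$, do nothing.

This is a $(p,N)$-attack, and it causes error $\gtrsim\theta^2$ in each of $\lceil T/N\rceil$ blocks. The better of the two attacks proves the theorem. ∎

**Corollary 1 (Minimax error).** For all $m,l,N\ge1$, $0\le p<m/2$ and $T\ge N$,

$$\mathcal R\asymp\frac{l}{m-2p}+\frac1N\Big(\frac pm\Big)^2\log\frac{em}{m-2p}.$$

For a fixed compromised set, the minimax total squared error is of order $lT/\gamma+b$, both for causal and for noncausal estimators.

*Proof.* Combine Theorem 3 with Theorem 4 for large $a$. For the last claim take $N=T$, when both attacks in Theorem 4 use a fixed set. ∎

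**Remark 2.** For $p\le m/3$, the minimax error is within a constant factor of the attack-free value $l/m$ exactly when $lN\gtrsim p^2/m$. For a fixed set and $0<\varepsilon=p/m\le1/3$, a causal estimator attains Euclidean error $O(\varepsilon)$ over the whole horizon once $m\gtrsim lT/\varepsilon^2$.

We finally return to the plant of Section 2.1, with $(A,C)$ observable and $(A,Q^{1/2})$ controllable. Write its attack-free steady-state Kalman filter as

$$\hat x_{KF}(k)=F\hat x_{KF}(k-1)+G\bar y(k),$$

where $\bar y$ is the average of the whitened clean measurements. Let $\kappa$ be the $H_\infty$ norm of this stable filter. Define $\hat x$ by the same recursion and initial value, with $\hat s$ in place of $\bar y$.

**Corollary 2 (State estimation).**

1. Under every $(p,N)$-attack,
$$\frac1T\sum_{k=1}^T\mathbb E\|\hat x(k)-\hat x_{KF}(k)\|^2\lesssim\kappa^2\Big(\frac l\gamma+\frac bN\Big).$$
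2. Suppose $C$ is invertible, $Q\succ0$, the initial state is a nondegenerate Gaussian, and $p\le m/3$. Then the minimax mean square state error per step is of order $1/m+p^2/(m^2N)$, with constants depending only on the plant and $R$.

*Proof.* The difference $\hat x-\hat x_{KF}$ is the response of the filter to $\hat s-\bar y$. Since $\mathbb E\|\bar y(k)-s(k)\|^2=l/m$, the first claim follows from Theorem 3.

For the second claim, the estimate $C^{-1}R^{1/2}\hat s$ gives the upper bound. The linear map taking the state trajectory to the initial state and the process noises has norm at most $1+\|A\|$. The covariance of its output is bounded below independently of $T$. Hence $s$ has covariance at least $a^2\mathrm I$, with $a>0$ depending only on the plant and $R$. Theorem 4 now applies, and $b\asymp(p/m)^2\le1$. ∎

## 5. Concluding Remarks

We have determined, up to universal constants, the minimax error of causal fusion of identical sensors with white Gaussian noise, for every dwell time and every compromised minority. Causality, unknown switching times and an unknown number of compromised sensors together cost only a constant factor.

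The estimator requires the dwell time and the noise covariance. It relies on exhaustive searches, and its constants have not been optimized. Even offline, statistical query lower bounds suggest that the optimal dependence on small $p/m$ is computationally hard in high dimension [11]. We leave open whether a polynomial-time causal estimator attains our rate when $p/m$ is a fixed constant.
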